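\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large A Sharp Prophet Inequality for the Continuous Bomber Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the continuous Bomber Problem an aircraft with an amount $x$ of divisible ammunition must survive for time $t$ against enemies arriving at Poisson rate $1$, and it survives an encounter in which it fires $y$ with probability $1-ve^{-y}$. We ask how much ammunition it is worth to know the number of enemies in advance. We prove that, for all $x,t>0$ and $v\in(0,1]$, a bomber that carries $2x$ and follows an explicit rule is at least as likely to survive as a prophet that has this knowledge and carries $x$. There is no value of $t$ or $v$ for which the constant $2$ can be lowered. As $x\to\infty$, the factor actually needed tends to $2$ if and only if $t^2+|\log t|=o(x)$. It tends to $1$ if $x=o(t^2)$, and for small $t$ it is asymptotically an explicit staircase function of $|\log t|/x$. When $v=1$ the inequality is achieved by a schedule fixed in advance, and it extends to every number of enemies with a positive log-concave mass function.}

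\section{INTRODUCTION}

The Bomber Problem of Klinger and Brown (1968) concerns an aircraft that carries an amount $x$ of ammunition and has time $t$ left to fly. Enemies appear according to a Poisson process of rate $1$. If the bomber fires an amount $y$ at an enemy, it survives the encounter with probability
\begin{equation}\label{a}
a(y)=1-ve^{-y},
\end{equation}
where $v\in(0,1]$ is the chance that an enemy that has been missed destroys it. Ammunition and time are both continuous. Let $P(x,t)$ be the optimal probability of survival, and $K(x,t)$ the optimal amount to fire at an enemy met in state $(x,t)$.

Most work on the problem concerns the monotonicity of $K$; see Samuel (1970), Simons and Yao (1990), Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010), and the survey by Weber (2013). Less has been written about the size of $P$. Bartroff, Goldstein, and Samuel-Cahn (2010), hereafter BGS, studied the spend-it-all region, where $K(x,t)=x$, and found the exponential order of $1-P(x,t)$ when $t\to0$ and $x$ is comparable to $|\log t|$. Bartroff (2011) completed the determination of that region's boundary, and computed $P$ exactly for $x$ up to twice the boundary.

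Our starting point is a device in the proof of Theorem 2.1 of BGS, who bound the survival probability from above by telling the bomber the number $N$ of enemies still to come. We call a bomber with this information the \textit{prophet}. Since $a$ is log-concave, the prophet fires $x/N$ at each enemy, and so it survives with probability
\begin{equation}\label{Pstar}
P^*(x,t)=E\,a(x/N)^N=e^{-t}\sum_{n=0}^\infty\frac{t^n}{n!}\,a(x/n)^n .
\end{equation}
Here and below, $a(x/n)^n$ is read as $1$, and $ne^{-x/n}$ as $0$, when $n=0$. Clearly $P\le P^*$. We ask whether this bound can be reversed: \textit{how much extra ammunition makes up for the lack of foresight?} Ammunition is the natural unit for the comparison, because the ratio $(1-P)/(1-P^*)$ of the two risks turns out to be unbounded.

Comparisons with a prophet go back to Krengel and Sucheston (1977) and Samuel-Cahn (1984) in optimal stopping. The idea of compensating the uninformed player with a larger resource is familiar from Sleator and Tarjan (1985). For an unknown number of arrivals, Alijani et al.\ (2020) obtained prophet inequalities for the expected reward when that number has increasing hazard rate, and Balseiro, Kroer, and Kumar (2022) showed that a logarithmic loss is unavoidable in online allocation when only its range is known. These two papers compare additive rewards at equal budgets, which gives no control of a probability of survival near $0$ or $1$. Krieger and Samuel-Cahn (2013) studied a bomber with discrete ammunition that knows only the distribution of $N$ and cannot use the time remaining. We know of no earlier lower bound on $P$ in terms of $P^*$.

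In Section~\ref{sec:main} we show that twice the ammunition is always enough. In Section~\ref{sec:asym} we show that no smaller factor will do, and determine when the full factor is needed. Section~\ref{sec:off} treats other distributions of $N$ when $v=1$, as well as the Invincible Fighter. Some remaining questions are discussed in Section~\ref{sec:disc}.

\section{THE PROPHET INEQUALITY}\label{sec:main}

In this section we exhibit a strategy that keeps pace with a prophet having half its ammunition. For $z,t>0$ define $\kappa(z,t)$ by
\begin{equation}\label{kappa}
e^{-\kappa}=\frac{\sum_{k\ge0}p_k\,a_k^k\,e^{-z/(k+1)}}{\sum_{k\ge0}p_k\,a_k^k},
\qquad\mbox{where}\quad a_k=a\Big(\frac{z}{k+1}\Big)
\end{equation}
and $p_k=t^k/k!$. The right hand side is an average of numbers in $[e^{-z},1)$, so $0<\kappa\le z$.

\begin{theorem}\label{thm:main}
For all $x>0$, $t>0$, and $v\in(0,1]$,
\begin{equation}\label{main}
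P(x,t)\le P^*(x,t)\le P(2x,t).
\end{equation}
In fact, a bomber that starts in state $(2x,t)$, and fires $\kappa(z,s)$ whenever it meets an enemy with ammunition $2z$ and time $s$ remaining, survives with probability at least $P^*(x,t)$.
\end{theorem}

The rule has a simple meaning. The bomber imagines a prophet that faces the same enemy with half of the bomber's present stock. It then accepts the risk $ve^{-\kappa}$ that this prophet runs in the present encounter, conditional on the prophet's surviving all the later ones.

The constant $2$ can be anticipated informally. Suppose that the risk is to be about $e^{-L}$ with $L$ large, and let $\Lambda(n)=-\log\Pr(N\ge n)$. A schedule fixed in advance must assign about $(L-\Lambda(n))^+$ to the $n$th enemy, so it needs the area under the concave curve $L-\Lambda$. The prophet needs only about $\max_n n(L-\Lambda(n))$, the area of the largest rectangle under that curve. The first area is at most twice the second. This picture ignores all lower order terms, whereas (\ref{main}) has no error term and holds even when survival is unlikely. The proof is therefore of a different kind, and rests on an inequality of Carleman type.

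\medskip

\noindent\textit{Proof.} Only the last assertion needs proof. Let $W(z,t)$ be the survival probability of the stated rule from state $(2z,t)$, and put $z_s=z-\kappa(z,s)/2>0$. Conditioning on the time remaining at the first encounter gives
\begin{equation}\label{W}
e^tW(z,t)=1+\int_0^t a(\kappa(z,s))\,e^sW(z_s,s)\,ds .
\end{equation}
On the other hand, (\ref{Pstar}) and Lemma~\ref{lem:step} below give
\begin{equation}\label{sub}
e^tP^*(z,t)=1+\int_0^t\sum_{k\ge0}\frac{s^k}{k!}\,a_k^{k+1}\,ds
\le 1+\int_0^t a(\kappa(z,s))\,e^sP^*(z_s,s)\,ds .
\end{equation}
Let $D=(P^*-W)^+$. Subtracting (\ref{W}) from (\ref{sub}), and using $a\le1$ and $e^{s-t}\le1$, we obtain
\[
D(z,t)\le\int_0^tD(z_s,s)\,ds .
\]
Since $D\le1$, induction yields $D(z,t)\le t^n/n!$ for all $z$, $t$, and $n$. Hence $D=0$. \qed

\medskip

Two lemmas remain. The first is stated with a second case for use in Section~\ref{sec:off}. A positive sequence $p_k$ is \textit{log-concave} if $p_k/p_{k-1}$ is nonincreasing. If such a sequence is summable then it decays geometrically, so that $\sum kp_k<\infty$.

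\begin{lemma}\label{lem:step}
Let $z>0$, and assume that either
\begin{enumerate}
\item[(i)] $v\in(0,1]$ and $p_k=t^k/k!$ for some $t>0$, or
\item[(ii)] $v=1$ and $(p_k)_{k\ge0}$ is positive, summable, and log-concave.
\end{enumerate}
If $\kappa$ is given by (\ref{kappa}), then
\begin{equation}\label{step}
a(\kappa)\sum_{k\ge0}p_k\,a\Big(\frac{z-\kappa/2}{k}\Big)^k\ \ge\ \sum_{k\ge0}p_k\,a_k^{k+1}.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Put
\[
q_k=p_ka_k^k\quad(k\ge0),\qquad r_k=p_ka_k^{k-1}\quad(k\ge1),\qquad F_k=e^{\kappa-z/(k+1)}\quad(k\ge0).
\]
The sequence $F_k$ is positive, increasing, and bounded, and (\ref{kappa}) says that $\sum q_kF_k=\sum q_k$. Equivalently, $a(\kappa)\sum q_k=\sum p_ka_k^{k+1}$. Thus, with $y_k=(z-\kappa/2)/k$, it suffices to show that
\begin{equation}\label{goal}
\sum_{k\ge1}p_k\big[a(y_k)^k-a_k^k\big]\ge0 .
\end{equation}
Since $\frac1{k+1}+\frac1k+\frac1{k(k+1)}=\frac2k$, we have
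\[
F_k\cdot F_{k-1}F_k^{1/k}=\exp\Big(2\kappa+\frac\kappa k-\frac{2z}k\Big)=e^{2(\kappa-y_k)},
\]
and the arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
e^{\kappa-y_k}\le\tfrac12\big(F_k+F_{k-1}F_k^{1/k}\big).
\end{equation}
By the convexity of $s\mapsto s^k$ and (\ref{amgm}),
\begin{align*}
a(y_k)^k-a_k^k&\ge ka_k^{k-1}[a(y_k)-a_k]
=ve^{-\kappa}\,ka_k^{k-1}\big(F_k-e^{\kappa-y_k}\big)\\
&\ge\tfrac12ve^{-\kappa}\,ka_k^{k-1}\big(F_k-F_{k-1}F_k^{1/k}\big).
\end{align*}
So the sum in (\ref{goal}) is at least $\frac12ve^{-\kappa}\sum_{k\ge1} kr_k(F_k-F_{k-1}F_k^{1/k})$. This is nonnegative by Lemma~\ref{lem:carl} below, provided that $r_k/q_k$ is nondecreasing and $r_k/q_{k-1}$ is nonincreasing. The first condition holds because $r_k/q_k=1/a_k$.

To verify the second, let $\phi(s)=-\log a(z/s)$ for $s>0$, so that $a_k=e^{-\phi(k+1)}$. The function $\phi$ is increasing, and $s\phi(s)$ is convex because $-\log a$ is convex. In case (i), write
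\begin{equation}\label{ratio}
\frac{r_k}{q_{k-1}}=\frac{t}{ka_k}\cdot\frac{a_k^k}{a_{k-1}^{k-1}} .
\end{equation}
Since $a$ is concave and $a(0)\ge0$, the ratio $a(y)/y$ is nonincreasing. Hence $(k+1)a_k$ is nondecreasing, and so is $ka_k$. Moreover, for $s\ge1$,
\[
[(s-1)\phi(s)]''=\frac{s-1}{s}\,[s\phi(s)]''+\frac2s\,\phi'(s)\ge0,
\]
so $a_k^k=e^{-k\phi(k+1)}$ is log-concave in $k\ge0$. Both factors in (\ref{ratio}) are therefore nonincreasing.

In case (ii), the function $\psi(s)=s\phi'(s)=(z/s)/(e^{z/s}-1)$ is positive and increasing, and
\[
\log\frac{q_{k-1}}{r_k}=\log\frac{p_{k-1}}{p_k}+(k-1)[\phi(k+1)-\phi(k)]
=\log\frac{p_{k-1}}{p_k}+\int_0^1\frac{k-1}{k+s}\,\psi(k+s)\,ds .
\]
Both terms on the right are nondecreasing in $k\ge1$. \qed

\medskip

The next proof borrows the device of P\'olya's (1926) proof of Carleman's inequality: a $k$th root is bounded by an arithmetic mean of well chosen factors, and the order of summation is then reversed.

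\begin{lemma}\label{lem:carl}
Let $(q_k)_{k\ge0}$ and $(r_k)_{k\ge1}$ be positive sequences with $\sum q_k<\infty$ and $\sum kr_k<\infty$, such that $r_k/q_k$ is nondecreasing and $r_k/q_{k-1}$ is nonincreasing. If $(F_k)_{k\ge0}$ is positive, nondecreasing, and bounded, and $\sum q_kF_k=\sum q_k$, then
\[
\sum_{k\ge1}kr_kF_{k-1}F_k^{1/k}\le\sum_{k\ge1}kr_kF_k .
\]
\end{lemma}

\noindent\textit{Proof.} Let
\[
b_j=\frac{\sum_{k\ge j}q_kF_k}{\sum_{k\ge j}q_k}\quad(j\ge0),\qquad R_j=\sum_{k\ge j}r_k\quad(j\ge1).
\]
Then $b_0=1$ and $b_j\ge F_j$. Recall Chebyshev's inequality, that two nondecreasing functions of one random variable have nonnegative covariance. We apply it on $\{k\ge j\}$ twice: with weights $q_k$ to $F_k$ and $r_k/q_k$, and with weights $q_{k-1}$ to $F_{k-1}$ and $-r_k/q_{k-1}$. This gives
\begin{equation}\label{cheb}
\sum_{k\ge j}r_kF_k\ge b_jR_j\qquad\mbox{and}\qquad\sum_{k\ge j}r_kF_{k-1}\le b_{j-1}R_j .
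\end{equation}
Since $b_0=1$, the arithmetic-geometric mean inequality gives
\[
kF_k^{1/k}\le kb_k^{1/k}=k\Big(\prod_{j=1}^k\frac{b_j}{b_{j-1}}\Big)^{1/k}\le\sum_{j=1}^k\frac{b_j}{b_{j-1}} .
\]
Reversing the order of summation, and using both parts of (\ref{cheb}), we find
\begin{align*}
\sum_{k\ge1}kr_kF_{k-1}F_k^{1/k}
&\le\sum_{j\ge1}\frac{b_j}{b_{j-1}}\sum_{k\ge j}r_kF_{k-1}
\le\sum_{j\ge1}b_jR_j\\
&\le\sum_{j\ge1}\sum_{k\ge j}r_kF_k=\sum_{k\ge1}kr_kF_k ,
\end{align*}
as claimed. \qed

\section{THE ASYMPTOTIC VALUE OF FORESIGHT}\label{sec:asym}

In this section we study the amount of ammunition that the bomber needs to match the prophet,
\[
C(x,t)=\inf\{y\ge0:\ P(y,t)\ge P^*(x,t)\}.
\]
Since $P^*(\cdot,t)$ is strictly increasing, Theorem~\ref{thm:main} gives
\[
x\le C(x,t)\le2x .
\]
We fix $v\in(0,1]$ and consider sequences $(x,t)$ along which $x\to\infty$. For $\rho\in(0,\infty]$ and $n=1,2,\ldots$, let
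\begin{equation}\label{gamma}
\gamma(\rho)=\begin{cases}2-1/n,& n(n-1)\le1/\rho\le n^2,\\[2pt] 2-n\rho,& n^2\le1/\rho\le n(n+1).\end{cases}
\end{equation}

\begin{theorem}\label{thm:asym}
Let $x\to\infty$, with $t>0$ allowed to depend on $x$.
\begin{enumerate}
\item[(i)] $C(x,t)/x\to2$ if and only if $t^2+|\log t|=o(x)$.
\item[(ii)] If $t\to0$ and $|\log t|/x\to\rho\in(0,\infty]$, then $C(x,t)/x\to\gamma(\rho)$.
\item[(iii)] If $x=o(t^2)$, then $C(x,t)/x\to1$.
\end{enumerate}
\end{theorem}

We comment on the result before proving it. Part (i) applies to constant $t$, so \textit{the factor $2$ in Theorem~\ref{thm:main} is best possible for each $t>0$ and each $v\in(0,1]$}. The function $\gamma$ is a continuous staircase with steps at heights $1,3/2,5/3,7/4,\ldots$. It is tied to the regions $R_j$ of BGS, in which $\binom j2<x/|\log t|\le\binom{j+1}2$. In the interior of a step, the matching state $(C(x,t),t)$ eventually lies in an odd region $R_{2n-1}$. In the interior of the ramp that follows, it lies in the even region $R_{2n}$. The first step, $\rho\ge1$, corresponds to the spend-it-all region. Parts (i) and (iii) show that on long missions foresight becomes valuable only when $x$ is far larger than the expected number $t$ of enemies.

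\subsection{Proof of Theorem \ref{thm:asym}}

Since $P(\cdot,t)$ is nondecreasing, $P(cx,t)\ge P^*(x,t)$ implies $C(x,t)\le cx$, and $P(cx,t)<P^*(x,t)$ implies $C(x,t)\ge cx$. We use these facts throughout, together with the bounds (\ref{b1}) and (\ref{b2}) of Lemma~\ref{lem:bds} below.

First assume that $t^2+|\log t|=o(x)$. Let $m>t$ solve $m^2\log(m/t)=x$, and put $\ell=\log(m/t)$. Then $\ell\to\infty$, because $\ell e^{2\ell}=x/t^2\to\infty$. Also $m\to\infty$, since along a subsequence with $m$ bounded we would have $x=O(1+|\log t|)$. For $n\ge m/2$,
\[
\Pr(N=n)\le(et/n)^n\le e^{-n(\ell-2)} .
\]
We split $E[Ne^{-x/N}]$ into three parts. The terms with $n<m/2$ contribute at most $me^{-2m\ell}$. Since $x/n+n\ell\ge2m\ell$, those with $m/2\le n\le2m$ contribute at most $4m^2e^{-2m\ell+4m}$. Once $\ell\ge3$, those with $n>2m$ contribute at most $e^{-2m(\ell-3)}\sum_n ne^{-n}$. Hence, by (\ref{b1}),
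\begin{equation}\label{up}
1-P^*(x,t)\le E[Ne^{-x/N}]\le e^{-2m\ell+O(m)} .
\end{equation}
Now fix $c\in[1,2)$, and apply (\ref{b2}) at $cx=cm^2\ell$ with $j=\lceil m\sqrt{2c}\,\rceil$. As $\log(j/t)+t/j=\ell+O(1)$, we obtain
\begin{equation}\label{low}
1-P(cx,t)\ge e^{-(\sqrt{2c}+o(1))m\ell}.
\end{equation}
Since $\sqrt{2c}<2$, we have $P(cx,t)<P^*(x,t)$ eventually. This proves the ``if'' part of (i). The case $c=1$ also shows that $(1-P)/(1-P^*)\to\infty$ along these sequences.

We turn to (ii), and begin with $\rho<\infty$. Because
\[
E[Ne^{-x/N}]\le\sum_{n\ge1}\frac{t^ne^{-x/n}}{(n-1)!}\le e\cdot\max_{n\ge1}t^ne^{-x/n},
\]
the two bounds in (\ref{b1}) give
\[
\frac1x|\log(1-P^*(x,t))|\to\beta^*:=\min_{n\ge1}\Big(\frac1n+n\rho\Big).
\]
The minimum is attained at $n$ when $n(n-1)\le1/\rho\le n(n+1)$. Theorem 3.1 of BGS states that, if $t\to0$ and $|\log t|/x\to\rho$ with $\binom j2<1/\rho\le\binom{j+1}2$, then $|\log(1-P(x,t))|/x\to1/j+\rho(j+1)/2$. Applied at $cx$ for fixed $c>0$, it gives
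\[
\frac1x|\log(1-P(cx,t))|\to\beta(c):=\min_{j\ge1}\Big(\frac cj+\frac{\rho(j+1)}2\Big),
\]
because this minimum is attained at $j$ when $\binom j2\le c/\rho\le\binom{j+1}2$. The function $\beta$ is strictly increasing, so it suffices to check that $\beta(\gamma(\rho))=\beta^*$.

If $n(n-1)\le1/\rho\le n^2$ and $c=2-1/n$, then $c/\rho$ lies between $\binom{2n-1}2$ and $\binom{2n}2$. So $j=2n-1$ is a minimizer, and $\beta(c)=1/n+n\rho$. If $n^2\le1/\rho\le n(n+1)$ and $c=2-n\rho$, then $c/\rho=2/\rho-n$ lies between $\binom{2n}2$ and $\binom{2n+1}2$. So $j=2n$ is a minimizer, and again $\beta(c)=1/n+n\rho$.

If $\rho=\infty$, fix $c>1$ and fire $cx$ at the first enemy. This gives $1-P(cx,t)\le te^{-cx}+t^2=o(te^{-x})$, whereas $1-P^*(x,t)\ge vte^{-t}e^{-x}$ by (\ref{b1}). This completes the proof of (ii).

For (iii), let $\pi_n=a(x/n)^n$ and $w_n=\pi_nt^n/n!$, and let $m$ now denote an integer that maximizes $w_n$. Concavity of $a$ gives $a(x/(m+1))\ge\frac m{m+1}a(x/m)$ if $m\ge1$, and $a(y)\ge y/(1+y)$ for all $y\ge0$. Hence $w_{m+1}\le w_m$ implies
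\[
m+1\ge\frac{t\pi_{m+1}}{\pi_m}\ge\frac te\,a\Big(\frac x{m+1}\Big)\ge\frac te\cdot\frac{x}{x+m+1}.
\]
For $x\ge1$ the number $\xi=(m+1)/\sqrt x$ therefore satisfies $\xi+\xi^2\ge t/(e\sqrt x)\to\infty$. Thus $m\to\infty$ and $x=o(m^2)$.

The function $-s\log a(x/s)$ is convex and tends to $0$ as $s\to0$. So $(\pi_n)_{n\ge0}$ is log-concave, and $(n+1)w_{n+1}/w_n$ is nonincreasing. It follows that
\[
\frac{w_{n+1}}{w_n}\le\frac{m+1}{n+1}\quad(n\ge m),\qquad\frac{w_{n-1}}{w_n}\le\frac nm\quad(1\le n\le m).
\]
Fix $\varepsilon\in(0,1)$. Once $|n-m|\ge\varepsilon m/2$, each further step away from $m$ divides $w_n$ by at least $1+\varepsilon/4$. So there is $\delta=\delta(\varepsilon)>0$ such that, for large $m$,
\begin{equation}\label{tail}
\sum_{|n-m|>\varepsilon m}w_n\le e^{-\delta m}w_m .
\end{equation}
Consider firing $y=x/[(1-\varepsilon)m]$ at each of the first $\lfloor(1+\varepsilon)m\rfloor$ enemies. This uses at most $cx$, where $c=(1+\varepsilon)/(1-\varepsilon)$. Given $N=n$ with $|n-m|\le\varepsilon m$, this strategy survives with probability $a(y)^n\ge\pi_n$. For $n=m$, Bernoulli's inequality gives the better bound
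\[
a(y)^m\ge\pi_m\{1+m[a(y)-a(x/m)]\}\ge\pi_m(1+\varepsilon vxe^{-y}).
\]
Together with (\ref{tail}), this shows that
\[
e^t[P(cx,t)-P^*(x,t)]\ge w_m\big(\varepsilon vxe^{-y}-e^{-\delta m}\big),
\]
which is eventually positive because $y=o(m)$. Letting $\varepsilon\to0$ proves (iii).

It remains to prove the ``only if'' part of (i). If $t^2+|\log t|$ is not $o(x)$, then along some subsequence the hypothesis of (ii) holds, or that of (iii) holds, or $x/t^2\to\theta\in(0,\infty)$. In the first two cases $C(x,t)/x$ has a limit less than $2$, so assume the third.

Let $I(s)=s\log s-s+1$ for $s\ge1$, and $I(s)=0$ for $0\le s\le1$. Let $\sigma>1$ solve $\sigma^2\log\sigma=\theta$, and put $\lambda=\theta/\sigma+I(\sigma)$. By (\ref{b1}) with $n=\lceil\sigma t\rceil$ and Stirling's formula,
\begin{equation}\label{mid}
1-P^*(x,t)\ge e^{-\lambda t+o(t)} .
\end{equation}
The concave function $\lambda-I(s)$ lies below its tangent $\theta(2\sigma-s)/\sigma^2$ at $\sigma$, strictly for $s\ne\sigma$. The positive part of this tangent has integral $2\theta$ over $s\ge0$. We can therefore choose $\mu>\lambda$ such that
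\[
\int_0^\infty(\mu-I(s))^+ds=c\theta\quad\mbox{with}\quad c<2 .
\]
Fire $y_n=t(\mu-I(n/t))^+$ at the $n$th enemy. Since $I$ is nondecreasing, this uses at most $c\theta t^2\sim cx$, and only the first $J=O(t)$ amounts are positive. By Chernoff's bound $\Pr(N\ge n)\le e^{-tI(n/t)}$, the risk of this strategy is at most
\[
\sum_{n=1}^J\Pr(N\ge n)e^{-y_n}+\Pr(N\ge J+1)\le(J+1)e^{-\mu t},
\]
which is eventually smaller than the right hand side of (\ref{mid}). Hence $\limsup C(x,t)/x\le c<2$ along the subsequence. Only the following lemma is left to prove.

\begin{lemma}\label{lem:bds}
For all $x,t>0$ and all integers $n,j\ge1$,
\begin{gather}
v\Pr(N=n)\,e^{-x/n}\le1-P^*(x,t)\le E[Ne^{-x/N}],\label{b1}\\
1-P(x,t)\ge v\exp\Big\{-\frac xj-\frac{j+1}2\Big(\log\frac jt+\frac tj\Big)\Big\}.\label{b2}
\end{gather}
\end{lemma}

\noindent\textit{Proof.} The bounds (\ref{b1}) follow from $ve^{-y}\le1-a(y)^n\le ne^{-y}$.

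For (\ref{b2}), let $T_1<T_2<\cdots$ be the arrival times, measured from the start. On $\{T_i\le t\}$, let $Y_i$ be the amount that the optimal strategy fires at the $i$th enemy if the bomber is still alive. It is a function of $T_1,\ldots,T_i$. Since $P(x,t)=E\prod_{i\le N}a(Y_i)$, for each $i$ we have
\[
1-P(x,t)\ge vE[e^{-Y_i};\,T_i\le t].
\]
For $i\le j$, let $B_i$ be the box $\prod_{l=1}^i((l-1)t/j,\,lt/j)$, and let $\bar y_i$ be the average of $Y_i$ over $B_i$. Then $\bar y_i$ is also the average of $Y_i$ over $B_j$, so $\bar y_1+\cdots+\bar y_j\le x$. The box $B_i$ has volume $(t/j)^i$, and on it the density of $(T_1,\ldots,T_i)$ is at least $e^{-it/j}$. Jensen's inequality now gives
\[
1-P(x,t)\ge v\,(t/j)^ie^{-it/j}e^{-\bar y_i},\qquad i=1,\ldots,j.
\]
The geometric mean of these $j$ bounds yields (\ref{b2}). \qed

\section{OFFLINE ALLOCATION}\label{sec:off}

The rule of Theorem~\ref{thm:main} uses the time remaining. In this section we consider the offline setting of Krieger and Samuel-Cahn (2013), but with continuous ammunition. Here $N$ has a known distribution, and the amount $y_i$ for the $i$th enemy is fixed in advance. We also treat the Invincible Fighter of Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010). It cannot be shot down, and it minimizes the expected number of enemies that escape, an enemy escaping an amount $y$ with probability $e^{-y}$. For the Fighter, too, a prophet divides the ammunition equally.

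\begin{theorem}\label{thm:off}
Let $N$ have a positive log-concave mass function on $\{0,1,\ldots\}$, and let $x>0$.
\begin{enumerate}
\item[(i)] If $v=1$, there are $y_1,y_2,\ldots>0$ with $\sum y_i\le2x$ and
\[
E\prod_{i\le N}a(y_i)\ge E\,a(x/N)^N .
\]
\item[(ii)] There are $y_1,y_2,\ldots>0$ with $\sum y_i\le2x$ and
\[
E\sum_{i\le N}e^{-y_i}\le E[Ne^{-x/N}] .
\]
\end{enumerate}
In neither part can $2$ be replaced by a smaller constant.
\end{theorem}

The hypothesis covers the Poisson and geometric distributions. Some hypothesis on $N$ is needed, because of a logarithmic loss like the one found by Balseiro, Kroer, and Kumar (2022). Indeed, let $N$ take the values $1,\ldots,j$ with $\Pr(N\ge n)=e^{-x+x/n}$, and let $v=1$. The prophet's risk is at most $j^2e^{-x}$, while the risk of a schedule is at least $\Pr(N\ge n)e^{-y_n}$ for each $n$. A matching schedule must have $y_n\ge x/n-2\log j$ for all $n\le j$. As $x\to\infty$, it therefore needs at least $1+\frac12+\cdots+\frac1j-o(1)$ times the prophet's ammunition.

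\medskip

\noindent\textit{Proof.} For (i), let $z_0=x$. For $i\ge1$, let $y_i$ be the number $\kappa$ of (\ref{kappa}) with $z=z_{i-1}$ and $p_k=\Pr(N=i+k)$, and let $z_i=z_{i-1}-y_i/2$. Every $z_i$ is positive, so $\sum y_i\le2x$. Put $A_n=\prod_{i\le n}a(y_i)$ and
\[
V_i=\sum_{n<i}\Pr(N=n)A_n+A_i\sum_{k\ge0}\Pr(N=i+k)\,a(z_i/k)^k .
\]
Then $V_i-V_{i-1}$ is $A_{i-1}$ times the difference of the two sides of (\ref{step}), so it is nonnegative by case (ii) of Lemma~\ref{lem:step}. Since $V_0=E\,a(x/N)^N$ and $V_i\to EA_N$, part (i) follows.

For (ii), use the same recursion with $\kappa$ defined instead by
\[
e^{-\kappa}\sum_{k\ge0}p_k=\sum_{k\ge0}p_ke^{-z/(k+1)} .
\]
Again $0<\kappa\le z$. Lemma~\ref{lem:carl} applies with $q_k=r_k=p_k$ and $F_k=e^{\kappa-z/(k+1)}$, and together with (\ref{amgm}) it gives
\[
\sum_{k\ge1}kp_ke^{-(z-\kappa/2)/k}\le\sum_{k\ge1}kp_ke^{-z/(k+1)} .
\]
Adding the last two displays shows that
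\[
U_i=\sum_{l\le i}\Pr(N\ge l)e^{-y_l}+\sum_{k\ge1}\Pr(N=i+k)\,ke^{-z_i/k}
\]
is nonincreasing in $i$. Since $U_0=E[Ne^{-x/N}]$, part (ii) follows on letting $i\to\infty$.

Finally, let $N$ be Poisson with fixed mean $t$, let $v=1$, and let $c\in[1,2)$. By (\ref{up}) and (\ref{low}), for large $x$ every schedule with $\sum y_i\le cx$ satisfies
\[
E\sum_{i\le N}e^{-y_i}\ge1-E\prod_{i\le N}a(y_i)\ge1-P(cx,t)>E[Ne^{-x/N}]\ge1-P^*(x,t),
\]
so both conclusions fail with $c$ in place of $2$. \qed

\section{DISCUSSION}\label{sec:disc}

Theorem~\ref{thm:main} can be written as
\[
P^*(x/2,t)\le P(x,t)\le P^*(x,t).
\]
Thus the single series (\ref{Pstar}) determines, to within a factor of $2$, the ammunition needed to achieve any prescribed probability of survival, uniformly in that probability, in $t$, and in $v$. The proof uses no property of the optimal allocation $K$. In particular it does not depend on the monotonicity conjectures of Klinger and Brown (1968), and it makes no claim about them.

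Several questions remain. We have proved Theorem~\ref{thm:off}(i) only for $v=1$. When $v<1$ and $p_k$ is merely log-concave, the ratio $r_k/q_{k-1}$ in the proof of Lemma~\ref{lem:step} need not be monotone, and we do not know whether the conclusion still holds. When $x/t^2$ has a finite positive limit, we have shown that $C(x,t)/x$ stays away from $2$, but have not found its limit. Finally, (\ref{amgm}) relies on the exponential form of (\ref{a}), and the rule (\ref{kappa}) relies on the divisibility of the ammunition. It is natural to ask whether, with discrete ammunition, $2n$ missiles always match a prophet's $n$.

\section*{REFERENCES}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K., and Wang, K. (2020). Predict and Match: Prophet Inequalities with Uncertain Supply, \textit{Proceedings of the ACM on Measurement and Analysis of Computing Systems} 4(1).
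\item Balseiro, S. R., Kroer, C., and Kumar, R. (2022). Online Resource Allocation under Horizon Uncertainty, arXiv:2206.13606.
\item Bartroff, J. (2011). A Proof of the Bomber Problem's Spend-It-All Conjecture, arXiv:1103.0309.
\item Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010). On Optimal Allocation of a Continuous Resource Using an Iterative Approach and Total Positivity, \textit{Advances in Applied Probability} 42: 795--815.
\item Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010). The Spend-It-All Region and Small Time Results for the Continuous Bomber Problem, \textit{Sequential Analysis} 29: 275--291.
\item Klinger, A. and Brown, T. A. (1968). Allocating Unreliable Units to Random Demands, in \textit{Stochastic Optimization and Control}, H. F. Karreman, ed., pp.\ 173--209, New York: Wiley.
\item Krengel, U. and Sucheston, L. (1977). Semiamarts and Finite Values, \textit{Bulletin of the American Mathematical Society} 83: 745--747.
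\item Krieger, A. M. and Samuel-Cahn, E. (2013). Generalized Bomber and Fighter Problems: Offline Optimal Allocation of a Discrete Asset, \textit{Journal of Applied Probability} 50: 403--418.
\item P\'olya, G. (1926). Proof of an Inequality, \textit{Proceedings of the London Mathematical Society} (2) 24: lvii.
\item Samuel, E. (1970). On Some Problems in Operations Research, \textit{Journal of Applied Probability} 7: 157--164.
\item Samuel-Cahn, E. (1984). Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables, \textit{Annals of Probability} 12: 1213--1216.
\item Simons, G. and Yao, Y.-C. (1990). Some Results on the Bomber Problem, \textit{Advances in Applied Probability} 22: 412--432.
\item Sleator, D. D. and Tarjan, R. E. (1985). Amortized Efficiency of List Update and Paging Rules, \textit{Communications of the ACM} 28: 202--208.
\item Weber, R. (2013). ABCs of the Bomber Problem and Its Relatives, \textit{Annals of Operations Research} 208: 187--208.
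\end{list}

\end{document}
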